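\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{Depth Three versus Depth Four\\ for Networks with Non-Negative Hidden Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
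Let $F(\x,\x')=\sin(\pi d^3\inner{\x,\x'})$, where $\x,\x'$ are uniform in $[-1,1]^d$. We prove that a depth three ReLU network whose middle weight matrix is non-negative cannot approximate $F$ unless its width or its weights are $2^{\Omega(\sqrt d\log d)}$, and that this is tight. The first and last layers may have arbitrary signs. On $\sphere^{d-1}\times\sphere^{d-1}$ these networks are as strong as general depth three networks, and they approximate $F$ with polynomial size. On the cube, polynomial size suffices once another non-negative layer is added. This gives an exponential separation between depths three and four, for a polynomially Lipschitz target, a natural distribution and constant error. For input convex networks we obtain the separation with no bound on the weights. The main tool is a high dimensional van der Corput lemma for sums of convex ridge functions.
\end{abstract}

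\section{Introduction and main result}
The gap between depth $2$ and depth $3$ networks is by now well understood. Eldan and Shamir~\cite{ES} showed that it is exponential for a radial function, and Daniely~\cite{Daniely} showed the same for inner product functions $f(\inner{\x,\x'})$ on $\sphere^{d-1}\times\sphere^{d-1}$. Many other targets and distributions have been treated since~\cite{Venturi,SRV2,BGO,ZR}. We consider the next step. Is there a $\poly(d)$-Lipschitz function that, w.r.t.\ a natural distribution, is easy for depth $4$ and exponentially hard for depth $3$?

The published separations beyond depth $2$ do not reach this regime. Those of Telgarsky~\cite{Telgarsky} and Safran~\cite{Safran} are exponential when the Lipschitz constant or the radius of the domain is exponential. When both are polynomial, the lower bounds for depth-$3$ ReLU networks are polynomial as well (e.g.\ \cite{SRV1}). Vardi and Shamir~\cite{VS} showed that super-polynomial lower bounds for depth $4$ would settle old questions about threshold circuits. They left depth $3$ open, and noted that radial functions cannot help there. More is known about input convex networks~\cite{Amos}, in which all weights after the first layer are non-negative. Bakaev et al.~\cite{Bakaev} proved depth lower bounds for exact representation, and Hertrich and Loho~\cite{HL} derived size lower bounds from extension complexity. The latter do not distinguish between depths, and do not apply when the output weights have mixed signs.

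We answer the question for networks in which only the weights \emph{between hidden layers} are non-negative. Equivalently, these are differences of input convex networks. At depth $3$ they efficiently approximate Lipschitz radial functions on a ball and Lipschitz inner product functions on $\sphere^{d-1}\times\sphere^{d-1}$, which are the types of functions used in \cite{ES,Daniely}. In fact, on $\sphere^{d-1}\times\sphere^{d-1}$ the sign restriction costs only a polynomial factor (proposition~\ref{prop:simulate}). We show that the example of \cite{Daniely} becomes exponentially hard for them as soon as the inputs may leave the sphere, even slightly. The bound is tight up to a constant in the exponent, and it survives a limited use of negative weights. We do not prove a lower bound for depth-$3$ networks with unrestricted signs, and that problem remains open.

Fix a convex $1$-Lipschitz activation $\sigma:\reals\to\reals$ with $|\sigma(0)|\le1$, such as ReLU, leaky ReLU or softplus. Write $\z=(\x,\x')\in\reals^{2d}$. A depth-$k$ $\sigma$-network of width $r$ computes
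\[
N(\z)=w^T\sigma\big(W_{k-1}\cdots\sigma(W_2\,\sigma(W_1\z+b_1)+b_2)\cdots+b_{k-1}\big)+b_k~,
\]
where $W_1\in\reals^{r\times2d}$, $W_2,\ldots,W_{k-1}\in\reals^{r\times r}$, and $\sigma$ acts on each coordinate. Its weights are bounded by $B\ge1$ if all its parameters lie in $[-B,B]$. We call the network {\em non-negative} if $W_2,\ldots,W_{k-1}$ have non-negative entries, and {\em input convex} if $w$ does too. (Skip connections from the input add nothing on a bounded domain, as an affine function is a shifted ReLU there.) A depth-$3$ network has {\em index} at most $j$ if, for each row of $W_2$, the rows of $W_1$ to which it gives a negative weight span a space of dimension at most $j$. In particular, non-negative networks have index $0$.

A distribution $\cd$ on $[-1,1]^{2d}$ is {\em $s$-smooth} if it is a mixture of uniform distributions on axis-parallel boxes whose sides have length at least $s$. For a function $F$ and $\lambda>0$ denote
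\[
\hat F(\lambda)=\E_{(\x,\x')\sim\cd}\,F(\x,\x')e^{i\lambda\inner{\x,\x'}}~.
\]
Our main theorem says that a small depth-$3$ network of small index has almost no component at high frequencies $\lambda$.

\begin{theorem}[main]\label{thm:main}
Let $64\le n\le d$, let $\cd$ be $s$-smooth, and suppose that $\Lambda:=\lambda s^2/2\ge(6d/n)^{16}$. Let $N$ be computed by a depth-$3$ $\sigma$-network of index at most $d-n$, width $r$ and weights bounded by $B$. If
\[
8drB\le\Lambda^{\sqrt n/128}
\]
then $|\hat N(\lambda)|\le\Lambda^{-\sqrt n/10}$. Consequently, for every $F\in L^2(\cd)$,
\[
\|N-F\|_{L^2(\cd)}\ge\|N-F\|_{L^1(\cd)}\ge|\hat F(\lambda)|-\Lambda^{-\sqrt n/10}~.
\]
\end{theorem}

\begin{example}\label{ex:sine}
Let $\sigma$ be the ReLU, let $\cd$ be uniform on $[-1,1]^{2d}$, and let $F=\sin(\lambda\inner{\x,\x'})$ with $\lambda=\pi d^3$. The imaginary part of $\hat F(\lambda)$ is $\frac12-\frac12\E\cos(2\lambda\inner{\x,\x'})$. This is $\frac12-o(1)$, by the theorem applied to the constant $1$. Taking $n=d$, we see that a non-negative depth-$3$ network with error $\frac13$ must have
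\[
rB\ge2^{\Omega(\sqrt d\log d)}~.
\]
Proposition~\ref{prop:upper} gives a matching upper bound. By propositions~\ref{prop:upper} and~\ref{prop:simulate}, width and weights $\poly(d/\epsilon)$ suffice to $\epsilon$-approximate $F$ uniformly, both by a non-negative depth-$4$ network and by a depth-$3$ network of index $d$.

The lower bound also holds for $\mathcal N(0,I/d)$, and for the uniform distribution on $\sphere^{d-1}\times\sphere^{d-1}$ with independent uniform noise from $[-\frac1{2d},\frac1{2d}]$ added to each coordinate. Indeed, both have a $\frac1d$-smooth component of mass $1-o(1)$. For the first, recall that a standard Gaussian is uniform on $[-R,R]$ with $R\sim\chi_3$.
\end{example}

\begin{example}
Take instead $\lambda=d^{17}$, on the cube. For large $d$ and all $64\le n\le d$, theorem~\ref{thm:main} and proposition~\ref{prop:upper} show that the least $rB$ that allows error $\frac13$ at index $d-n$ is $2^{\Theta(\sqrt n\log d)}$. So polynomial size is possible if and only if the index is at least $d-O(1)$.

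The target also need not oscillate. By lemma~\ref{lem:abs}, a non-negative depth-$3$ network that approximates $|\inner{\x,\x'}|$ on the cube with error $d^{-5/2}/20$ has $rB\ge2^{\Omega(\sqrt d\log d)}$.
\end{example}

As in \cite{Daniely}, theorem~\ref{thm:main} assumes an exponential bound on the weights. For input convex networks this assumption can be removed.

\begin{theorem}\label{thm:icnn}
There is a convex function $G$, computed by an input convex depth-$4$ ReLU network of width and weights $\poly(d)$, with the following property. Every input convex depth-$3$ ReLU network $N$ with $\|N-G\|_{L^2}\le1$, w.r.t.\ the uniform distribution on $[-1,1]^{2d}$, has width $2^{\Omega(\sqrt d\log d)}$, whatever its weights are.
\end{theorem}

\section{Proofs}
A {\em convex ridge function} is a function $\x\mapsto\phi(\inner{\w,\x})$ with $\phi:\reals\to\reals$ convex. This includes affine functions, and the class is closed under restriction to affine subspaces. Halfspaces are closed. A {\em slab} in direction $\w$ is a set $\{\x:\inner{\w,\x}\in J\}$, where $J$ is a closed and possibly unbounded interval.

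\subsection{Oscillatory Integrals over Polytopes}
Every smooth function on the cube is a difference of two convex functions, so convexity alone cannot prove theorem~\ref{thm:main}. The number of neurons enters through the following lemma.

\begin{lemma}\label{lem:vdc}
Let $64\le n\le m$ and $\Lambda\ge2^{21}$. Let $\psi(\x)=\Lambda\|\x\|^2+h(\x)$, where $h:\reals^n\to\reals$ is a sum of at most $m$ convex ridge functions. Let $Q\subset\reals^n$ be an intersection of at most $m$ halfspaces, of diameter at most $m$. Then for every integer $0\le T\le n/2$,
\[
\left|\int_Qe^{i\psi}\right|\le\Lambda^{-T/4}\vol(Q)+m^{2T}\Lambda^{-n/16}~.
\]
\end{lemma}

We integrate by parts along the rays that leave the minimizer of $\psi$. This is the classical way to treat a convex phase, as in van der Corput's lemma \cite[chapter VIII]{Stein} and in \cite{BNW}. The resulting passage from a polytope to its facets is the one used by Lasserre~\cite{Lasserre}. One such step gains only a power of $\Lambda$, and it divides the integrand by the radial derivative of $\psi$, which normally prevents a second step. The new observation is that for a sum of convex ridge functions, the reciprocal of this derivative is a {\em mixture of indicators of polytopes} with few facets. Hence we are left with integrals of the original kind, and can repeat.

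\begin{proof}
Mollifying a convex function keeps it convex, so by taking limits we may assume that the ridge functions are $C^1$. Since $\Lambda\|\x\|^2=\sum_j\Lambda x_j^2$, we can write
\[
\psi(\x)=\sum_{j=1}^{m+n}\phi_j(\inner{\w_j,\x})
\]
with each $\phi_j$ convex. A {\em piece of level $t$} is a set $P\subseteq Q$ that is cut out of an affine subspace $A$ of dimension at least $n-t$ by one slab in each direction $\w_j$ and at most $m+t$ further halfspaces. We take $\vol(P)$ and $I(P)=\int_Pe^{i\psi}$ w.r.t.\ the Lebesgue measure of $A$. We prove by downward induction on $t=T,\ldots,0$ that every piece of level $t$ satisfies
\begin{equation}\label{eq:induction}
|I(P)|\le\alpha_t\vol(P)+\beta_t,\qquad\text{where }\ \alpha_t=\Lambda^{-(T-t)/4},\quad\beta_t=m^{2(T-t)}\Lambda^{-n/16}~.
\end{equation}
This suffices, as $Q$ is a piece of level $0$. The case $t=T$ is trivial. So let $t<T$, and let $k=\dim A\in[n/2,n]$. We may assume that $\vol(P)>0$.

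\medskip\noindent{\em The radial derivative.}
Let $\x^*$ minimize $\psi$ on $P$, and let $D(\x)=\inner{\nabla\psi(\x),\x-\x^*}$. Then $D=\sum_{j=0}^{m+n}D_j$, where
\[
D_0(\x)=\inner{\nabla\psi(\x^*),\x-\x^*},\qquad
D_j(\x)=\big(\phi_j'(\inner{\w_j,\x})-\phi_j'(\inner{\w_j,\x^*})\big)\inner{\w_j,\x-\x^*}~.
\]
The function $D_0$ is affine, and it is non-negative on $P$ by the choice of $\x^*$. For $j\ge1$, $D_j$ is a continuous function of $\tau=\inner{\w_j,\x-\x^*}$. Since $\phi_j'$ is monotone, this function is non-negative, non-increasing for $\tau\le0$ and non-decreasing for $\tau\ge0$. Thus for $c>0$ the set $\{D_j\le c\}$ is a slab in direction $\w_j$. Keeping only the $n$ quadratic terms, we also get
\begin{equation}\label{eq:growth}
D(\x)\ge2\Lambda\|\x-\x^*\|^2\qquad\text{for }\x\in P~.
\end{equation}

\medskip\noindent{\em A random polytope.}
Let $\xi,\xi_0,\ldots,\xi_{m+n}$ be independent exponential variables of mean $1$, and define
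\[
R=\{\x\in P:\ \xi D_j(\x)\le n\xi_j\text{ for all }0\le j\le m+n\}~.
\]
Almost surely $R$ contains a neighborhood of $\x^*$ in $P$, so it is a $k$-dimensional polytope. Two slabs in the same direction intersect in a slab, and $D_0$ adds one halfspace. Hence $R$ and all its facets are pieces of level $t+1$, and $R$ has at most $2(m+n)+m+T\le6m$ facets. For $\x\in P$ we have
\begin{equation}\label{eq:mixture}
\Pr(\x\in R)=\E\prod_je^{-\xi D_j(\x)/n}=\frac n{n+D(\x)}~.
\end{equation}
By \eqref{eq:growth}, this is at most $\frac1{2\sqrt\Lambda}$ outside the ball $\|\x-\x^*\|^2\le n/\sqrt\Lambda$. A $k$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. As $4\pi e\le\Lambda^{1/4}$, our ball has volume at most $(4\pi e/\sqrt\Lambda)^{k/2}\le\Lambda^{-k/8}\le\Lambda^{-n/16}$. Therefore
\begin{equation}\label{eq:volume}
\E\vol(R)\le\frac{\vol(P)}{2\sqrt\Lambda}+\Lambda^{-n/16}~.
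\end{equation}

\medskip\noindent{\em Integration by parts.}
For a facet $S$ of $R$, let $b_S\in[0,m]$ be the distance from $\x^*$ to the affine hull of $S$. Apply the divergence theorem in $A$ to the fields $(\x-\x^*)e^{i\psi(\x)}$ and $\x-\x^*$. Since $\x^*\in R$, it gives
\begin{equation}\label{eq:divergence}
\int_R(k+iD)e^{i\psi}=\sum_Sb_SI(S),\qquad k\vol(R)=\sum_Sb_S\vol(S)~.
\end{equation}
By \eqref{eq:mixture} and the identity $D\cdot\frac n{n+D}=n-n\cdot\frac n{n+D}$, we have $\E\int_RDe^{i\psi}=nI(P)-n\E I(R)$. Taking the expectation of the first equation in \eqref{eq:divergence}, we obtain
\[
in\,I(P)=(in-k)\,\E I(R)+\E\sum_Sb_SI(S)~.
\]
We now apply the induction hypothesis to $R$ and its facets, then the second equation in \eqref{eq:divergence}, and then \eqref{eq:volume}:
\begin{eqnarray*}
|I(P)|&\le&2\big(\alpha_{t+1}\E\vol(R)+\beta_{t+1}\big)+\frac1n\E\sum_Sb_S\big(\alpha_{t+1}\vol(S)+\beta_{t+1}\big)\\
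&\le&3\alpha_{t+1}\E\vol(R)+\Big(2+\frac{6m^2}n\Big)\beta_{t+1}\\
&\le&\frac{3\alpha_{t+1}}{2\sqrt\Lambda}\vol(P)+\Big(5+\frac{6m^2}n\Big)\beta_{t+1}~.
\end{eqnarray*}
The last line uses $\alpha_{t+1}\Lambda^{-n/16}\le\beta_{t+1}$. Since $\frac3{2\sqrt\Lambda}\le\Lambda^{-1/4}$ and $5+\frac{6m^2}n\le m^2$, this proves \eqref{eq:induction}.
\end{proof}

\subsection{Main Result}
The form $q(\z)=\inner{\x,\x'}$ is positive definite on $E_+=\{(\bu,\bu):\bu\in\reals^d\}$ and negative definite on $E_-=\{(\bu,-\bu):\bu\in\reals^d\}$. A multiple of a convex function can cancel it on one of these spaces, but then reinforces it on the other.

\begin{theorem}\label{thm:phase}
Let $n,s,\lambda,\Lambda$ be as in theorem~\ref{thm:main}, and let $8dr\le\Lambda^{\sqrt n/128}$. Let $h:\reals^{2d}\to\reals$ be the sum of an affine function, at most $r$ convex ridge functions, and a continuous function of the projection of $\z$ on a subspace $V$ of dimension at most $d-n$. Let $C$ be an axis-parallel box with sides at least $s$, and let $Q$ be its intersection with at most $4r$ halfspaces. Then for every $\omega\in\reals$,
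\[
\left|\int_Qe^{i(\omega h+\lambda q)}\right|\le2\Lambda^{-\sqrt n/8}\vol(C)~.
\]
\end{theorem}

\begin{proof}
After rescaling we may assume that $s=1$ and $\lambda=2\Lambda$. After subdividing $C$ we may assume that its sides $s_1,\ldots,s_{2d}$ lie in $[1,2]$.

Suppose first that $\omega\ge0$. Choose an $n$-dimensional subspace $E\subseteq E_+\cap V^\perp$. For $\z_0\in E^\perp$ and $\y\in E$, the value $\lambda q(\z_0+\y)$ is $\Lambda\|\y\|^2$ plus an affine function of $\y$, and the projection of $\z_0+\y$ on $V$ does not depend on $\y$. So on $\z_0+E$ the phase is $\Lambda\|\y\|^2$ plus at most $r+1$ convex ridge functions. The slice $Q\cap(\z_0+E)$ is defined by at most $4d+4r$ halfspaces, and its diameter is at most $2\sqrt{2d}$. Hence lemma~\ref{lem:vdc} applies to it with $m=8dr$ and $T=\lfloor\sqrt n\rfloor$. Let $\Pi$ be the projection on $E^\perp$. Integrating over $\z_0\in\Pi C$ gives
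\[
\left|\int_Qe^{i(\omega h+\lambda q)}\right|\le\Lambda^{-T/4}\vol(C)+m^{2T}\Lambda^{-n/16}\vol(\Pi C)~.
\]
The set $\Pi C$ is a zonotope. Its volume is $\sum_J|\det(\Pi\be_j)_{j\in J}|\prod_{j\in J}s_j$, where $J$ ranges over the subsets of $[2d]$ of size $2d-n$ (e.g.\ \cite{Shephard}). The squares of these determinants sum to $1$ by the Cauchy--Binet formula, and each product is at most $\vol(C)$. By Cauchy--Schwarz,
\[
\frac{\vol(\Pi C)}{\vol(C)}\le\binom{2d}n^{1/2}\le\Big(\frac{6d}n\Big)^{n/2}\le\Lambda^{n/32}~.
\]
Also, $m^{2T}\le\Lambda^{n/64}$. So the integral is bounded by $(\Lambda^{-T/4}+\Lambda^{-n/64})\vol(C)$. As $n\ge64$, both terms in the parentheses are at most $\Lambda^{-\sqrt n/8}$.

If $\omega<0$, conjugate the integral. The phase becomes $|\omega|h-\lambda q$, and the same argument applies with $E_-$ in place of $E_+$.
\end{proof}

To pass from exponentials to neurons we use a standard fact about Fourier series.

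\begin{lemma}\label{lem:fourier}
An $L$-Lipschitz function $\theta:[-H,H]\to\reals$ can be written as $\theta(t)=\sum_jc_je^{i\omega_jt}$, with real $\omega_j$ and $\sum_j|c_j|\le\|\theta\|_\infty+2HL$.
\end{lemma}

\begin{proof}
Extend $\theta$ by reflection to a function of period $4H$, and take its Fourier series, so that $\omega_j=\frac{\pi j}{2H}$. We have $|c_0|\le\|\theta\|_\infty$, and Parseval's identity for $\theta'$ gives $\sum_j\omega_j^2|c_j|^2\le L^2$. Hence $\sum_{j\ne0}|c_j|\le L\big(\sum_{j\ne0}\omega_j^{-2}\big)^{1/2}=2HL/\sqrt3$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Write $N=b+\sum_{j=1}^ra_j\sigma(h_j)$, where $h_j$ is the input of the $j$th neuron of the second layer. In $h_j$, the first layer neurons with positive weights contribute convex ridge functions. Those with negative weights depend only on a projection of $\z$ of rank at most $d-n$. We apply theorem~\ref{thm:phase} with $Q=C$ and average over the boxes that make up $\cd$. This gives
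\[
\big|\E\,e^{i(\omega h_j+\lambda q)}\big|\le2\Lambda^{-\sqrt n/8}\qquad\text{for all }\omega\in\reals~.
\]
On $[-1,1]^{2d}$ the first layer neurons are bounded by $4dB$, so $|h_j|\le H:=5drB^2$. By lemma~\ref{lem:fourier}, $\sigma(h_j)$ is a combination of the functions $e^{i\omega h_j}$ with coefficients of total magnitude at most $4H$. The bias is covered by the case $\omega=0$. Therefore
\[
|\hat N(\lambda)|\le(4HrB+B)\cdot2\Lambda^{-\sqrt n/8}\le(8drB)^3\Lambda^{-\sqrt n/8}\le\Lambda^{-13\sqrt n/128}\le\Lambda^{-\sqrt n/10}~.
\]
Finally, $\|N-F\|_{L^1(\cd)}\ge|\hat F(\lambda)-\hat N(\lambda)|$.
\end{proof}

\subsection{Approximating inner product functions}
From now on $\sigma$ is the ReLU. We will use piecewise linear interpolation several times. Interpolating an $L$-Lipschitz function on $[-H,H]$ with step $\Delta$ has error at most $L\Delta$. The result is a constant plus a combination of $O(H/\Delta)$ ReLUs, with coefficients bounded by $2L$. For a convex function the coefficients can be taken non-negative. Indeed, the slope increases at every node, and the initial linear term is a non-negative multiple of $\sigma(H+t)$ or of $\sigma(H-t)$, up to a constant.

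The next construction splits the variables into $\sqrt n$ blocks, as in the usual depth-$3$ circuit for parity (e.g.\ \cite{Hastad}). The case $n=0$ is essentially the construction of \cite{Daniely}.

\begin{proposition}\label{prop:upper}
Let $f:\reals\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and let $F=f(\inner{\x,\x'})$. Let $0\le n\le d$ and $0<\epsilon\le\frac12$, and let $\cd$ be any distribution on $[-1,1]^{2d}$. There is a depth-$3$ ReLU network $N$ of index at most $d-n$, with width and weights $(dL/\epsilon)^{O(1+\sqrt n)}$, such that $\|N-F\|_{L^2(\cd)}\le\epsilon$. If $n=0$, the error is at most $\epsilon$ on the entire cube.
\end{proposition}

\begin{proof}
Let $\bu=\frac{\x+\x'}2$, $\bv=\frac{\x-\x'}2$ and $\Delta=\frac\epsilon{8dL}$. Split the last $n$ coordinates of $\bv$ into $k\le\lceil\sqrt n\rceil$ blocks of size at most $\lceil\sqrt n\rceil$, and let $q_j$ be the squared norm of the $j$th block. Then
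\[
\inner{\x,\x'}=q_0-\sum_{j=1}^kq_j,\qquad\text{where }\ q_0=\|\bu\|^2-\sum_{l\le d-n}v_l^2~.
\]
By interpolating each square, we approximate $q_0$ within $\Delta$ by a combination $h$ of $\poly(d/\Delta)$ first layer neurons and a constant. Only functions of $v_1,\ldots,v_{d-n}$ get negative weights, and $|h|\le d+1$. For $j\ge1$, let $\mathcal L_j$ be the set of affine functions tangent to $q_j$ at the points of a grid in the $j$th block. With $|\mathcal L_j|=(d/\Delta)^{O(\sqrt n)}$, the function $p_j=\max_{\ell\in\mathcal L_j}\ell$ is within $\Delta$ of $q_j$. For $t\in\reals^k$ define
\[
\pi_t=\sum_{j=1}^k\sum_{\ell\in\mathcal L_j}\sigma(\ell-t_j)~.
\]
This function vanishes if $p_j\le t_j$ for all $j$, and it is always at least $\max_j(p_j-t_j)$.

Let $\Gamma=(\gamma+\Delta\mathbb Z)\cap[-2,d+1]$, for a shift $\gamma$ to be chosen. For $t\in\Gamma^k$, let $g_t:\reals\to[-1,1]$ be an $L$-Lipschitz piecewise linear function with $O(d/\Delta)$ pieces, which is within $L\Delta$ of $y\mapsto f(y-\sum_jt_j)$ on $[-d-1,d+1]$ and vanishes on $[d+2,\infty)$. For $M>0$ set
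\[
N=\sum_{t\in\Gamma^k}\ \sum_{a\in\{0,1\}^k}(-1)^{\sum_ja_j}\,g_t(h+M\pi_{t-\Delta a})~.
\]
This is a depth-$3$ network of index at most $d-n$, and its width is as required.

Call $\z$ good if each $p_j(\z)$ is at distance at least $\eta=(2d+3)/M$ from $\gamma+\Delta\mathbb Z$. At a good point, $g_t(h+M\pi_{t-\Delta a})$ equals $g_t(h)$ if $p_j\le t_j-\Delta a_j$ for all $j$, and equals $0$ otherwise. By inclusion--exclusion, $N=g_t(h)$ for the unique $t$ with $t_j-\Delta<p_j\le t_j$ for all $j$. Hence $|N-F|\le(2+2k)L\Delta\le\epsilon/2$ at good points. If $n=0$, all points are good.

In general, averaging over $\gamma\in[0,\Delta]$ gives a shift for which the bad points have probability at most $2k\eta/\Delta$. Since $|N-F|\le(2|\Gamma|)^k+1$ everywhere, taking $M=(dL/\epsilon)^{O(1+\sqrt n)}$ makes their contribution to the $L^2$ error at most $\epsilon/2$.
\end{proof}

Negative hidden weights can be traded for one more layer. On the sphere they can simply be removed.

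\begin{proposition}\label{prop:simulate}
Let $N$ be any depth-$3$ ReLU network of width $r$ with weights bounded by $B$. It can be $\epsilon$-approximated, with width and weights $\poly(d,r,B,1/\epsilon)$,
\begin{enumerate}
\item uniformly on $[-1,1]^{2d}$, by a non-negative depth-$4$ ReLU network;
\item uniformly on $\sphere^{d-1}\times\sphere^{d-1}$, by a non-negative depth-$3$ ReLU network.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, write the input of a second layer neuron as $h_+-h_-$, where $h_\pm$ are non-negative combinations of first layer neurons and the constant $1$. They take values in $[0,H]$, for $H=5drB^2$. We have
\[
\sigma(h_+-h_-)=\max(h_+,h_-)-\max(h_-,h_-)~,
\]
so it is enough to approximate $\mu=\max(h_+,h_-)$. Let $u_j=\sigma(h_+-j\Delta)+\sigma(h_--j\Delta)$, and consider
\[
\sum_{0\le j\le H/\Delta}\big(\sigma(u_j)-\sigma(u_j-\Delta)\big)~.
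\]
This is a non-negative depth-$4$ network. Its $j$th term lies in $[0,\Delta]$, equals $\Delta$ if $(j+1)\Delta\le\mu$, and equals $0$ if $j\Delta\ge\mu$. So the sum is within $\Delta$ of $\mu$, and we take $\Delta=\frac\epsilon{2rB}$.

For the second part, it is enough to approximate each function $-\sigma(\inner{\w,\z}+b)$, to inverse polynomial accuracy, by a constant plus a non-negative combination of first layer neurons. Choose an orthonormal basis $\bu_1,\ldots,\bu_{2d}$ with $\w=\|\w\|\bu_1$. Let $\phi$ be the average of $t\mapsto-\sigma(\|\w\|t+b)$ over a sliding window of length $\eta$. The averaging introduces an error of at most $\eta\|\w\|$, and $\phi(t)+Mt^2$ is convex for $M=\|\w\|/\eta$. Since $\|\z\|^2=2$ on $\sphere^{d-1}\times\sphere^{d-1}$,
\[
\phi(\inner{\bu_1,\z})=\Big(\phi(\inner{\bu_1,\z})+M\inner{\bu_1,\z}^2\Big)+\sum_{j\ge2}M\inner{\bu_j,\z}^2-2M~.
\]
The r.h.s.\ is a constant plus $2d$ convex ridge functions, and we interpolate each of them.
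\end{proof}

\begin{lemma}\label{lem:abs}
Let $\cd$ be uniform on $[-1,1]^{2d}$, and let $F=|\inner{\x,\x'}|$. For large enough $d$ we have $|\hat F(d)|\ge d^{-5/2}/10$.
\end{lemma}

\begin{proof}
Let $\varphi(\xi)=\E\cos(\xi q)=\big(\frac1\xi\int_0^\xi\frac{\sin y}y\,dy\big)^d$. Then $0\le\varphi(\xi)\le(2/|\xi|)^d$. Since $\E q^2=d/9$, we also have $\varphi(\xi)\ge\frac12$ for $|\xi|\le d^{-1/2}$. From $|q|=\frac2\pi\int_0^\infty\frac{1-\cos(\xi q)}{\xi^2}\,d\xi$ we get, for $\lambda=d$,
\[
\frac\pi2\,\E|q|\cos(\lambda q)=\int_0^\infty\frac{\varphi(\lambda)-\frac12\varphi(\lambda+\xi)-\frac12\varphi(\lambda-\xi)}{\xi^2}\,d\xi~.
\]
The integrand is at most $\E q^2/2\le d$, so $[0,2^{-d}]$ contributes at most $d2^{-d}$. On the rest of the line, the term $\varphi(\lambda)$ contributes at most $(4/d)^d$. The other two terms are non-positive, and on $[\lambda-d^{-1/2},\lambda]$ they contribute at most $-d^{-5/2}/4$. The lemma follows, as $\frac1{2\pi}>\frac1{10}$.
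\end{proof}

\subsection{Removing the bound on the weights}
Here $\cd$ is uniform on $C=[-1,1]^{2d}$, norms are those of $L^2(\cd)$, and $d$ is large. We fix $\lambda=\pi d^3$, $\Lambda=2\lambda$ and $n=d$. We assume that $8dr\le\Lambda^{\sqrt d/128}$, and denote $\delta=2\Lambda^{-\sqrt d/8}$.

\begin{lemma}\label{lem:level}
Let $h$ be the sum of an affine function and $r$ convex ridge functions, let $\ell$ be affine, and suppose that $g=\max(h,\ell)$ is non-negative on $C$. Then $|\hat g(\lambda)|\le2\big(8dr\sqrt\delta\big)^{1/2}\|g\|$.
\end{lemma}

\begin{proof}
We first show that every non-empty set $K=\{\z\in C:g(\z)\le t\}$ satisfies
\begin{equation}\label{eq:level}
|\hat 1_K(\lambda)|\le7dr\sqrt\delta~.
\end{equation}
Let $\z^*$ minimize $h$ on $C'=C\cap\{\ell\le t\}$. Then $h$ has a subgradient $\bv$ at $\z^*$ for which $h_0(\z)=\inner{\bv,\z-\z^*}$ is non-negative on $C'$, and $\bv$ is a sum of subgradients of the summands of $h$. Subtracting from each summand the corresponding tangent, we can write
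\[
h-h(\z^*)=h_0+h_1+\dots+h_r~,
\]
where $h_1,\ldots,h_r$ are non-negative convex ridge functions. Let $\tau=t-h(\z^*)\ge0$ and $Q=\{\z\in C':h_j(\z)\le\tau\text{ for all }j\}$. Then $K\subseteq Q$, and $Q$ is the intersection of $C$ with at most $2r+2\le4r$ halfspaces.

If $\tau=0$ then $K=Q$, and \eqref{eq:level} follows from theorem~\ref{thm:phase} with $\omega=0$. Otherwise, $u=(h-h(\z^*))/\tau$ takes values in $[0,r+1]$ on $Q$, and $K=Q\cap\{u\le1\}$. Let $\eta=\sqrt\delta$, and let $\theta$ be $1$ below $1-\eta$, $0$ above $1$, and linear in between. By lemma~\ref{lem:fourier} and theorem~\ref{thm:phase},
\[
\big|\E\,1_Q\,\theta(u)\,e^{i\lambda q}\big|\le\frac{5r}\eta\,\delta=5r\sqrt\delta~.
\]
The functions $1_K$ and $1_Q\theta(u)$ differ only on $K\cap\{u>1-\eta\}$, and by at most $1$. By convexity, $u\le1-\eta$ on the subset $\z^*+(1-\eta)(K-\z^*)$ of $K$. So they differ with probability at most $1-(1-\eta)^{2d}\le2d\sqrt\delta$. This proves \eqref{eq:level}.

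Since $|\hat1(\lambda)|\le\delta$, the indicator of each set $\{g>t\}$ has a coefficient of magnitude at most $\delta'=8dr\sqrt\delta$ at $\lambda$. Writing $g=\int_0^\infty1_{\{g>t\}}\,dt$ and using Chebyshev's inequality, we conclude that
\[
|\hat g(\lambda)|\le\int_0^\infty\min\Big(\delta',\frac{\|g\|^2}{t^2}\Big)\,dt=2\sqrt{\delta'}\,\|g\|~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:icnn}]
Let $N=b+\sum_{j=1}^ra_j\sigma(h_j)$ be an input convex depth-$3$ network, with $r$ as above. Let $\ell_j$ be a tangent at $0$ of the convex function $a_j\sigma(h_j)$, and set
\[
g_j=a_j\sigma(h_j)-\ell_j=\max(a_jh_j-\ell_j,\,-\ell_j),\qquad\ell=b+\sum_j\ell_j~.
\]
Then $N=\ell+\sum_jg_j$ and $0\le g_j\le N-\ell$.

We claim that $\|\ell\|=O(d)\|N\|$. Let $\eta=\frac1{4d}$. The density of $(1-\eta)\z$ w.r.t.\ $\cd$ is at most $2$, so by convexity
\[
-2\|N\|\le\E N((1-\eta)\z)\le\|N\|+\eta N(0)~.
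\]
Together with $N(0)\le\E N$, this gives $|N(0)|\le12d\|N\|$. The linear function $\ell-N(0)$ is at most $N-N(0)$, and its distribution is symmetric. Hence $\|\ell-N(0)\|\le\sqrt2\,\|N-N(0)\|$, and the claim follows.

Applying lemma~\ref{lem:level} to each $g_j$, and to the two terms of $\ell=\sigma(\ell)-\sigma(-\ell)$, we get
\begin{equation}\label{eq:icnn}
|\hat N(\lambda)|\le O(dr)\big(8dr\sqrt\delta\big)^{1/2}\|N\|\le O\big(\Lambda^{-5\sqrt d/256}\big)\|N\|~.
\end{equation}

It remains to choose $G$. By example~\ref{ex:sine}, there is a non-negative depth-$4$ network $N_4$, of width and weights $\poly(d)$, that is uniformly within $\frac1{10}$ of $\sin(\lambda q)$. It satisfies $|\hat N_4(\lambda)|\ge\frac13$, and its output bias contributes $o(1)$ to this coefficient. So some neuron $G_0$ of its last hidden layer has $|\hat G_0(\lambda)|\ge1/\poly(d)$. Let $G$ be a positive $\poly(d)$ multiple of $G_0$ with $|\hat G(\lambda)|\ge2$. Then $G$ is computed by an input convex depth-$4$ network of width and weights $\poly(d)$.

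If $\|N-G\|\le1$, then $|\hat N(\lambda)|\ge1$ and $\|N\|\le\poly(d)$, which contradicts \eqref{eq:icnn}. Hence any such $N$ has $8dr>\Lambda^{\sqrt d/128}$.
\end{proof}

\end{document}
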